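# WHICH MODELS CAN IMITATE AN iVAE? EXACT IDENTIFIED CONTENT WITHOUT STRONG IDENTIFIABILITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recent theorem determines which functions of the latent variables a normalized iVAE identifies. It assumes that equivalent models differ by a monomial map, and it compares the iVAE only with models having one statistic per coordinate. We remove both restrictions. For an iVAE with $C^2$ base densities, in any dimension and on any ranges, we list every observationally equivalent conditionally factorial model with $C^1$ densities. The competing prior need not be an exponential family, and the decoders need only be measurable and injective. The list is generated by three moves: rotating Gaussian coordinates, merging log-gamma coordinates, and exchanging a beta–gamma or beta–beta pair of equal shape. From it we compute the identified content of every instance, including those where identifiability fails, and determine exactly which coordinates and blocks are recovered. The classification extends to vector statistics.

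## 1 INTRODUCTION

Anonymous (2027, Theorem 5) shows that a normalized iVAE with scalar statistics identifies exactly the bounded functions invariant under the signed permutations that preserve the range of the statistics. Two restrictions limit this answer. The hypothesis of *strong identifiability* assumes that equivalent models never mix coordinates. Moreover, every competing model must itself have one statistic per coordinate, although fitted priors are usually richer. We ask: *what is identified when the competitor is known only to be conditionally factorial?*

**A two-coordinate example.** In environment $s$, let $B\sim\mathrm{Beta}(\alpha_s,\sigma-\alpha_s)$, and let $G$ be an independent gamma variable with shape $\sigma$ and rate $\gamma_s$. This is an iVAE with scalar statistics $\log\frac{B}{1-B}$ and $G$. Three environments in general position satisfy all hypotheses of the earlier theorem, which declares the standardized $G$ identified. Yet $BG$ and $(1-B)G$ are also independent in every environment. An iVAE with a two-parameter gamma prior therefore fits the same data exactly, and neither of its coordinates is a function of $G$.

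We prove that Table 1 accounts for every ambiguity, in every dimension.

Table 1: The exceptional pairs. Types and moves are defined in Section 3.

| First coordinate | Second coordinate | Move |
|---|---|---|
| Gaussian | Gaussian | rotation |
| log-gamma | log-gamma | merger |
| logit-beta of shape $\sigma$ | gamma or log-beta of shape $\sigma$ | exchange |

**Contributions.**

1. *All equivalent models* (Section 3). Every equivalent conditionally factorial model arises from the three moves. Only $m+1$ environments are used for $m$ latent coordinates.
2. *Exact content for every instance* (Section 4). We give one formula that covers both the identifiable and the exceptional instances. Its version for scalar competitors needs no smoothness and contains the earlier theorem.
3. *Coordinates, blocks and vector statistics* (Section 5). A coordinate is recovered exactly when it belongs to no exceptional pair. Coordinates with vector statistics are always recovered.

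**Scope.** The results concern population laws, noiseless observations and a common latent dimension. None relies on genericity.

## 2 INSTANCES AND IDENTIFIED CONTENT

**Instances and equivalence.** An *instance* $J$ consists of an open box $W\subseteq\mathbb R^m$, conditional densities $\nu(w\mid s)$ on it, and a Borel injective decoder $f_J$ into a standard Borel space. The observation is $X=f_J(w)$, and the law of the auxiliary variable $S$ is fixed. Two instances are *equivalent* if they give the same law of $X$ for every $s$. For discrete $S$ this is equality of the laws of $(X,S)$. An instance is *factorial* if $\nu(w\mid s)=\prod_j\nu_j(w_j\mid s)$ with each factor positive and $C^1$ in $w_j$.

**The reference instance.** We keep the labels of Anonymous (2027) for the assumptions on the true instance $I$.

- (A1) Its decoder is injective.
- (A2) $p(z\mid s)\propto\prod_iQ_i(z_i)e^{\lambda_i(s)T_i(z_i)}$, with $Q_i>0$.
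- (A3) For some $s_0,\dots,s_m$, the vectors $\lambda(s_k)-\lambda(s_0)$ span $\mathbb R^m$.
- (A5) Each $T_i$ is a $C^1$ diffeomorphism onto an open interval $Y_i$.
- (A6) Each $T_i$ has marginal mean $0$ and variance $1$.

Strong identifiability, (A4), is not assumed. By (A5) we may use $y=T(z)\in Y=\prod_iY_i$ as the latent variable, so that
$$p(y\mid s)\propto\prod_i\rho_i(y_i)e^{\lambda_i(s)y_i}.$$
We write $a_i=\log\rho_i$ and, except in Proposition 4, assume:

- (R) Each $a_i$ is $C^2$.

**Definition 1 (Identified content).** *For a class $C$ of instances on $Y$ equivalent to $I$, let $V(C)$ be the set of $\varphi\in L^\infty(Y)$ such that $\varphi(f_J^{-1}(X))=\varphi(y)$ almost surely for every $J\in C$.*

The space $V^B(C)$ of Anonymous (2027) asks for equal expectations across $C$ and for invariance under every relabeling that maps $C$ onto itself. Thus $V(C)\subseteq V^B(C)$ when $I\in C$. We use $V$ because an ambiguity of one instance need not be a symmetry of the whole class. The two spaces agree in the setting of the earlier theorem, as we show below.

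## 3 ALL EQUIVALENT MODELS

A coordinate has one of the types in Table 2 if an affine change of $y_i$ brings $a_i$ to the stated form. Exponential tilting preserves each form, so types and shapes do not depend on $s$.

Table 2: The five types. Here $G$ is a gamma variable and $\sigma>0$ is the *shape*.

| Type | Variable | Range | $a_i(y)$, up to an affine term |
|---|---|---|---|
| Gaussian | | $\mathbb R$ | $-y^2/2$ |
| log-gamma | $\log G$ | $\mathbb R$ | $-e^y$ |
| logit-beta | $\operatorname{logit}\mathrm{Beta}(\alpha,\sigma-\alpha)$ | $\mathbb R$ | $-\sigma\log(1+e^y)$ |
| gamma | $G$ | $(0,\infty)$ | $(\sigma-1)\log y$ |
| log-beta | $-\log\mathrm{Beta}(\gamma,\sigma)$ | $(0,\infty)$ | $(\sigma-1)\log(1-e^{-y})$ |

The moves act on coordinates brought to these forms by any suitable affine change.

- A **rotation** applies an orthogonal matrix to Gaussian coordinates.
- A **merger** replaces log-gamma coordinates $y_i,y_l$ by $y_i-y_l$ and $\log(e^{y_i}+e^{y_l})$. The first output takes no further moves. The second is log-gamma and may be merged again.
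- An **exchange** takes a logit-beta $y_i$ and a gamma, respectively log-beta, $y_l$ of the same shape. It replaces them by the positive variables $G_1,G_2$, which take no further moves, defined by
$$y_l=G_1+G_2,\qquad y_i=\log\frac{G_1}{G_2},\quad\text{respectively}\quad y_i=\log\frac{1-e^{-G_1}}{e^{G_2}-1}.\tag{1}$$

**Theorem 2 (Classification).** *Assume (A1)–(A3), (A5) and (R). If $J$ is a factorial instance equivalent to $I$, then $w=f_J^{-1}(X)$ is almost surely obtained from $y$ by a finite sequence of moves, followed by a permutation and coordinatewise $C^1$ diffeomorphisms. Conversely, every sequence of moves gives an equivalent factorial instance.*

Likelihood ratios show that $y=\sum_j\delta_j(w_j)$ for some curves $\delta_j$ (Appendix A). If $k<m$ of these curves span only $k$ dimensions, a rotation or merger reduces the problem to lower dimension (Appendix B). Otherwise the curves are analytic. We then continue the density equation algebraically to a point where the Jacobian vanishes, which forces $m=2$ and the map (1) (Appendix C).

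The $C^1$ requirement on competitors cannot be weakened to a Lipschitz condition. Two exponential coordinates do not form an exceptional pair. Nevertheless, their minimum and difference are independent for all rates (see Ferguson, 1964), and the density of the difference has a single corner.

## 4 EXACT IDENTIFIED CONTENT

**The class.** Let $\widehat C$ contain all factorial instances on $Y$ that are equivalent to $I$ and obey the normalization wherever it applies. That is, if coordinate $j$ follows an exponential family with one strictly monotone statistic, then $w_j$ itself is such a statistic, with marginal mean $0$ and variance $1$. Other coordinates are unrestricted.

**The data that determine the answer.** Let $G_Y$ be the group of signed permutations preserving $Y$. Indices $i,k$ are in the same *range class* if $Y_k=\pm Y_i$, and we put $R=\{i:Y_i=\mathbb R\}$.

If there are at least two Gaussian coordinates, call their block *isotropic* when they have equal conditional variances and are marginally uncorrelated. Define:

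- $E$, the union of the range classes that contain a member of an exceptional pair, not counting the pairs inside an isotropic block;
- $\Gamma$, the group $G_Y$, enlarged by all orthogonal maps of $y_R$ when there is an isotropic block.

**Theorem 3 (Exact content of every instance).** *Under (A1)–(A3), (A5), (A6) and (R),*
$$V(\widehat C)=\{\varphi\in L^\infty(Y):\ \varphi\text{ is }\Gamma\text{-invariant and does not depend on }y_E\}.$$
*In particular, $V(\widehat C)$ is the space of all bounded $G_Y$-invariant functions if and only if there is no exceptional pair. In that case $V^B(\widehat C)=V(\widehat C)$.*

For comparison with the earlier theorem, let $C^{\rm sc}$ contain all equivalent instances on $Y$ that satisfy (A1)–(A3) and (A6) with statistics $T_j(w_j)=w_j$. This is the chart-pinned class of Anonymous (2027), written in the coordinates $y$ and without (A4).

**Proposition 4 (Scalar competitors).** *Without (R), the conclusions of Theorem 3 hold for $C^{\rm sc}$, with only Gaussian pairs counted as exceptional. Assumption (A4) holds on this class exactly when at most one coordinate is Gaussian.*

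The last sentence is the classical argument of linear ICA (Comon, 1994). The formula recovers the earlier Theorem 5. It also gives the content in the anisotropic and partly Gaussian cases, which Theorem 6(c) of that paper leaves open.

## 5 WHICH COORDINATES SURVIVE

The next two results need no normalization. Call a set $B$ of coordinates *recovered* if, in every equivalent factorial instance, some set of latent coordinates generates the same $\sigma$-algebra as $y_B$, up to null sets.

**Corollary 5 (Coordinates and blocks).** *Under the hypotheses of Theorem 2, form the graph whose edges are the exceptional pairs. A set is recovered if and only if it is a union of connected components. A single coordinate is therefore recovered if and only if it belongs to no exceptional pair.*

**Theorem 6 (Vector statistics).** *Allow $T_i$ to take values in $\mathbb R^{k_i}$ in (A2), and suppose the differences of natural parameters span $\mathbb R^{\sum_ik_i}$. Assume (A1), and assume (A5) and (R) for the scalar coordinates. For $k_i\ge2$, let $T_i$ be $C^1$ and injective, with image not contained in a line.*

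*Then, in every equivalent factorial instance, each $z_i$ with $k_i\ge2$ generates the same $\sigma$-algebra as a single $w_j$, up to null sets. The other coordinates of $w$ arise from the scalar statistics as in Theorem 2.*

## 6 RELATED WORK, LIMITATIONS, AND CONCLUSION

The question, the normalization and the group $G_Y$ come from Anonymous (2027). Recovering statistics from likelihood ratios is standard (Hyvärinen & Morioka, 2016; Khemakhem et al., 2020; Xi & Bloem-Reddy, 2023; Yi et al., 2026). For monotone scalar statistics it gives affine identifiability within the same exponential-family class. Hyvärinen et al. (2019, Theorem 1) allow nonparametric priors, with smooth decoders and a variability condition on $2m+1$ auxiliary values. Their Theorem 2 shows that this condition never holds for scalar statistics. Theorem 2 above settles that case for monotone statistics.

The independence properties behind the moves are classical, as are their converses for a given map (Kagan et al., 1973; Lukacs, 1955; Seshadri & Wesołowski, 2003). Sasada & Uozumi (2024) obtain further independence-preserving maps, and Gyotoku (2026) uses web geometry to describe the laws preserved by a given analytic planar map. Here both the map and the laws are unknown, and the dimension is arbitrary. Similar densities occur among the exceptions for the bivariate post-nonlinear causal model (Zhang & Hyvärinen, 2009).

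Our use of hyperplanes containing tangent directions is inspired by the theory of double translation surfaces (see Pereira & Pirio, 2015). The Taylor homomorphism in Appendix C is a standard tool of differential algebra.

**Limitations.** We do not treat non-injective statistics or designs violating (A3). For non-Gaussian pairs, the complete loss of $y_E$ in Theorem 3 uses the fact that (A6) does not normalize coordinates with several statistics. Theorem 2 and Corollary 5 are independent of that convention.

**Conclusion.** Strong identifiability can be replaced by a check on pairs of base densities. When no pair is exceptional, the earlier description of the content remains exact against all factorial competitors. When some pair is exceptional, the three moves determine what is lost.

## A WITNESSES ARE SPLITTINGS

Replace $\rho=\prod_i\rho_i$ by its normalized tilt at the average of $\lambda(s_0),\dots,\lambda(s_m)$. By (A3), its Laplace transform is finite near zero. Probabilities refer to this density unless stated otherwise.

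For an additive map $\Phi(w)=\sum_j\delta_j(w_j)$ on an open box $W\subseteq\mathbb R^m$, let $M$ be the matrix with columns $\delta_j'$, so $M_{ij}=\delta_{ji}'$. Put $D=\det M$, and let $N_j$ be row $j$ of the adjugate of $M$. It does not depend on $w_j$.

A *splitting* of $\rho$ is an additive $C^1$ map $\Phi:W\to Y$ such that
$$\rho(\Phi(w))\,|D(w)|=\prod_j\nu_j(w_j)\tag{2}$$
for positive continuous probability densities $\nu_j$. We use three facts.

**(F1)** An additive $C^1$ map on a box with nowhere vanishing Jacobian determinant is injective. Indeed, $\Phi(w)-\Phi(w')=\sum_j(w_j-w_j')v_j$, where $v_j$ is an average of $\delta_j'$. By multilinearity, $\det(v_1,\dots,v_m)$ is an average of $D$ and so is nonzero.

A splitting is therefore a diffeomorphism onto a dense open subset of $Y$ of full measure, and $y=\Phi(w)$ has density $\rho$. By independence, each $\delta_j(w_j)$ has a finite Laplace transform near zero.

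**(F2)** If $w_k$ is a function of $y_B$ and $i\notin B$, then $\delta_{ki}$ is constant. This is because $\operatorname{Var}\delta_{ki}=\operatorname{Cov}(\delta_{ki},y_i)=0$.

**(F3)** For analytic curves write $\delta_j''=\sum_kc_{jk}\delta_k'$, so that $Dc_{jk}=N_k\cdot\delta_j''$. Differentiating in $w_k$, $k\ne j$, gives $\partial_kc_{jl}=-c_{jk}c_{kl}$. Since $\partial_j\log|D|=c_{jj}$, equation (2) gives
$$\sum_ia_i''(y_i)M_{ij}M_{ik}=-\partial_j\partial_k\log|D|=c_{jk}c_{kj}\qquad(j\ne k).\tag{3}$$
For $j\neq k$, draw an arrow $j\to k$ if $c_{jk}\not\equiv0$. By analyticity, $j\to k\to l$ with $l\ne j$ implies $j\to l$. If no arrow leaves a set of indices, the span of the corresponding columns is stable under differentiation, and hence constant.

**From an equivalent instance to an additive map.** Let $J$ be as in Theorem 2. By the Lusin–Souslin theorem, $f_I^{-1}\circ f_J$ is a Borel injection on a set of full measure. It transports every conditional law, so it preserves likelihood ratios:
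$$(\lambda(s_k)-\lambda(s_0))\cdot y=\sum_j\log\frac{\nu_j(w_j\mid s_k)}{\nu_j(w_j\mid s_0)}+\text{const}\quad\text{a.s.}$$
By (A3), $y=\Phi(w)$ almost surely for an additive $C^1$ map $\Phi$. Tilting by a linear function of $\Phi$ keeps the density of $w$ a product, so the next lemma applies.

**Lemma 7.** *Suppose an additive $C^1$ map $\Phi:W\to\mathbb R^m$ is injective off a null set and carries a product of positive continuous densities to $\rho$. Then it is a splitting.*

*Proof.* The map takes values in $\overline Y$. The area formula gives (2) almost everywhere, hence everywhere on the open set $W'=\Phi^{-1}(Y)$, which has full measure. We must show $W'=W$.

The complement is a finite union of sets $\{\Phi_i=e\}$, with $e$ an endpoint of $Y_i$. Consider a nonempty one, say with $e=\inf Y_i$. It equals $\prod_jZ_j$, where $Z_j$ is the set of minimizers of $\delta_{ji}$.

At least two factors $Z_j$ are nowhere dense. Otherwise, for some $j$, each $Z_k$ with $k\neq j$ contains an interval. With $w_{-j}$ in these intervals, $\Phi_i$ depends only on $w_j$, and $D=\pm\delta_{ji}'D_0(w_{-j})$, where $D_0$ is the Jacobian of $\Phi_{-i}$ in $w_{-j}$. Thus $D_0\ne0$ somewhere, and $\delta_{ji}$ is nonconstant on every interval. Near a minimizer $w_j^*$, the function $\delta_{ji}$ takes all values slightly above its minimum on both sides. The images of $\{w_j<w_j^*\}$ and $\{w_j>w_j^*\}$ then share an open set, contradicting injectivity off a null set.

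Take two points whose coordinates avoid all the nowhere dense factors. A path between them that changes each coordinate in turn stays in $W'$. Hence $D$ has one strict sign almost everywhere.

Finally, each $\delta_{ji}$ has an interior minimum, so its derivative vanishes on an interval or takes both signs. Choose compactly supported continuous probability densities $\phi_j$ with $\int\delta_{ji}'\phi_j=0$. Then $\int D\prod_j\phi_j$ is a determinant with a zero row. This contradicts the strict sign of $D$. □

## B REDUCIBLE SPLITTINGS

Let $U_j$ be the span of all values of $\delta_j'$. A set $\Sigma$ of indices is *tight* if $U=\sum_{j\in\Sigma}U_j$ has dimension $|\Sigma|$. A splitting is *reducible* if it has a nonempty proper tight set.

Fix such a set. Moving constants between curves, write $y=u+t$, where $u=\sum_{j\in\Sigma}\delta_j\in U$ and $t=\sum_{k\notin\Sigma}\delta_k$. The determinant $D$ is a function of $w_\Sigma$ times a function of the other variables. Taking mixed derivatives of the logarithm of (2) gives
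$$\sum_ia_i''(y_i)\,v_iM_{ik}=0\qquad(v\in U,\ k\notin\Sigma).\tag{4}$$

Take the finest partition of the coordinates into parts $C$ such that $U=\bigoplus_CU_C$, where $U_C=U\cap\mathbb R^C$. A diagonal matrix on $\mathbb R^C$ that preserves $U_C$ or $U_C^\perp$ is scalar, since otherwise its eigenspaces would refine the partition.

**Lemma 8.** *If $|C|\ge2$, the coordinates in $C$ are all Gaussian or all log-gamma. In the second case, $U_C=\mathbb R\mathbf 1$ once they are in standard form.*

*Proof.* For $i\in C$, minimality gives $e_i\notin U$, and some $v\in U$ has $v_i\ne0$.

*Step 1: $Y_i=\mathbb R$.* Suppose instead that $\inf Y_i=0$, after an affine change. Let $\pi$ be the projection modulo $U$, and put
$$\ell(b)=\inf\{y_i:y\in Y,\ \pi y=b\},\qquad b\in\pi(Y).$$
As the value of a linear program, $\ell$ is continuous with finitely many affine pieces. It is nonnegative. It vanishes somewhere because $U$ is transverse to the face $y_i=0$.

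By (F1), $\pi\circ t$ is a diffeomorphism onto a connected dense open subset of $\pi(Y)$. The fiber of $\Phi(W)$ over $\pi t$ is therefore $t+u(W_\Sigma)$. By Fubini, almost every such fiber is dense in the corresponding fiber of $Y$. Hence $\ell(\pi t)=t_i+\inf u_i$ almost everywhere, and everywhere by continuity.

So $\ell$ is $C^1$ on a connected dense open set, which makes it affine. A nonnegative affine function with an interior zero vanishes. Thus $t_i$ is constant, and
$$\operatorname{Var}(y_i)\,e_i=\operatorname{Cov}(y,y_i)=\operatorname{Cov}(u,u_i)\in U,$$
a contradiction.

*Step 2: the densities.* By integrability, the open set $O_i=\{a_i''\ne0\}$ is nonempty. Let $H(y)=\operatorname{diag}(a_i''(y_i))_{i\in C}$. Where $H$ is invertible, (4) and a dimension count show that the $C$-parts of the columns $k\notin\Sigma$ span $H(y)^{-1}U_C^\perp$.

Two points $y$ and $y+v$ of $\Phi(W)$ with $v\in U_C$ have the same such columns. So $H(y+v)H(y)^{-1}$ is scalar whenever both matrices are invertible. By continuity this holds throughout $Y$.

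The coordinates of $y$ vary independently and $|C|\ge2$. Hence, for small $v$, the ratio $a_i''(y_i+v_i)/a_i''(y_i)$ does not depend on $y_i$. So $\log|a_i''|$ is affine on each component of $O_i$, and continuity of $a_i''$ forces $O_i=\mathbb R$.

We obtain $a_i''=-b_ie^{\mu_iy_i}$, where $b_i>0$ by integrability, and $\mu_iv_i=\mu_lv_l$ for all $i,l\in C$ and $v\in U_C$. Either all $\mu_i$ vanish, or none does and $U_C$ is spanned by $(1/\mu_i)_i$. □

**Lemma 9.** *In the log-gamma case there are $i,l\in C$ and an index $k$ such that $w_k$ is a diffeomorphic function of $y_i-y_l$. The other coordinates of $w$ give a splitting for the vector in which $y_i,y_l$ are replaced by $\log(e^{y_i}+e^{y_l})$.*

*Proof.* Use standard forms and write $\langle b,b'\rangle=\sum_{i\in C}e^{y_i}b_ib_i'$. Equation (4) says $\langle\mathbf 1,\delta_k'\rangle=0$ for $k\notin\Sigma$. So $\sum_Ce^{t_i}$ is constant, and we may take it to be $1$. Then $u_C=w_0\mathbf 1$, where $w_0=\log\sum_Ce^{y_i}$.

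Differentiating again gives $\langle\delta_k',\delta_{k'}'\rangle=0$ for distinct $k,k'\notin\Sigma$. The $C$-parts of these columns span $\mathbb R^C$ modulo $\mathbf 1$, so exactly $|C|-1$ of them are nonzero at each point. Their index set $K$ is locally constant, hence constant.

By (F1), $w_K$ is a function of $y_C$. By (F2), the columns in $K$ are supported in $C$. Since $w_0$ is log-gamma and independent of $w_K$, the map $(w_0,w_K)\mapsto y_C$ is a splitting with orthogonal columns. We work with this splitting for the moment.

Fix $k\in K$ and freeze the other variables. The equations $\sum_Ce^{t_i}=1$ and $\sum_Ce^{t_i}M_{ik'}=0$, for $k'\in K\setminus\{k\}$, are $|C|-1$ independent linear conditions on $(e^{\delta_{ki}})_{i\in C}$. This vector therefore moves along a line, with nonzero speed. Taking an affine parameter of the line as $w_k$ makes $\delta_k$ analytic.

Orthogonality and (3) now give $c_{jk}c_{kj}=0$. By (F3) the arrows have no cycles, so some index $k$ receives none. The other columns then span a fixed hyperplane $\xi^\perp$, and orthogonality makes $(e^{y_i}M_{ik})_i$ a nonzero multiple of $\xi$.

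For distinct $i,l$ in the support of $\xi$, it follows that $y_i-y_l$ depends only on $w_k$. Hence $\xi$ is proportional to $e_i-e_l$. This excludes $k=0$, for which all entries of $\xi$ would have the same strict sign. So $\xi\perp\mathbf 1$, and such a pair $i,l$ exists.

In the original splitting, $\delta_k'$ is thus supported on $\{i,l\}$, with $e^{y_i}M_{ik}+e^{y_l}M_{lk}=0$. All other columns have $M_{ij}=M_{lj}$. So $\log(e^{y_i}+e^{y_l})$ does not depend on $w_k$, and its derivative in $w_j$ is $M_{ij}(w_j)$. The merged vector is therefore additive in $w_{-k}$ with nonvanishing Jacobian. Its law is a product whose new factor is log-gamma. □

## C IRREDUCIBLE SPLITTINGS

Throughout this appendix, $m\ge2$ and no nonempty proper set is tight. We prove that $m=2$ and that the splitting is an exchange. Reparameterize each $w_j$ so that $\nu_j=1$.

### C.1 Analyticity

**Lemma 10.** *The values of each $N_j$ span $\mathbb R^m$, the curves $\delta_j$ are analytic, and $c_{jk}\not\equiv0$ for all $j\ne k$.*

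*Proof.* Rado's theorem (1942) states that finitely many subspaces have linearly independent representatives if and only if every $n$ of them span at least $n$ dimensions. Suppose $v\ne0$ is annihilated by all values of $N_1$. Then $\mathbb Rv,U_2,\dots,U_m$ have no independent representatives. Since $U_2,\dots,U_m$ do have them, a violating subfamily includes $\mathbb Rv$. Its other members form a nonempty proper tight set, a contradiction.

The directions of $N_1$ form a connected set with more than one point, so none is isolated. We can thus choose $m$ values of $w_{-1}$ at which the vectors $N_1$ form a basis and none is parallel to a coordinate vector. At each chosen value, (2) reads
$$N_1\cdot\delta_1'=\pm1/\rho(\delta_1+\text{const}).$$
So $\delta_1'$ is a $C^2$ function of $\delta_1$, and $\delta_1$ is $C^3$. The same holds for every curve.

Put $g_i=a_i'(\Phi_i)$. From (2),
$$M^\top g=-\nabla_w\log|D|.\tag{5}$$
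At a chosen value of $w_{-1}$, each row $i$ has an entry $M_{il}\neq0$ with $l\ne1$, and $a_i''(\Phi_i)=\partial_lg_i/M_{il}$. By (5), both $g_i$ and $a_i''(\Phi_i)$ are then polynomials in $\delta_1'$, $\delta_1''$ and $1/D$. The identity
$$\partial_1^2\log|D|=-\sum_ia_i''M_{i1}^2-g\cdot\delta_1''$$
expresses $N_1\cdot\delta_1'''$ in the same way. Using all $m$ chosen values, we obtain an ordinary differential equation $\delta_1'''=\Psi(\delta_1',\delta_1'')$ with $\Psi$ analytic along the solution. Hence $\delta_1$ is analytic, and likewise every $\delta_j$.

By (F3), an index together with the targets of its arrows is a tight set. It must therefore contain all indices. □

### C.2 Continuation to a zero of the Jacobian

Let $F_j$ be the field of quotients of real analytic functions of $w_j$. Finite sums of products of their elements form the ring $\mathcal R=F_1\otimes_{\mathbb R}\cdots\otimes_{\mathbb R}F_m$. By (5), the functions $g_i$ and $a_i''(\Phi_i)$ lie in $\mathcal R[1/D]$.

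Let $\Omega\supset\mathcal R$ be an algebraically closed field whose transcendence degree exceeds the continuum. All embeddings below fix $\mathbb R$. Within a field of cardinality continuum, any embedding of a subfield into $\Omega$ extends to the whole field.

Given an embedding $\tau:F_1\to\Omega$, put $\tau_1=\tau$ and let $\tau_j$ be the inclusion for $j\ge2$. Define $\mathcal R\to\Omega[[t_1,\dots,t_m]]$ by
$$f\longmapsto\widehat f=\sum_{n\ge0}\tau_j(f^{(n)})\,t_j^n/n!\qquad(f\in F_j).$$
This ring homomorphism commutes with derivatives. It is injective: linearly independent elements of $F_j$ have nonzero Wronskian, so their images are independent over $\Omega$, and products of such families in distinct variables remain independent.

Write $\overline f$ for the constant term of $\widehat f$. Call $\tau$ *singular* if $\overline D=0$ and $\overline{\partial_1D}\ne0$. In that case $\widehat D$ has a nonzero linear term and is a prime element.

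**Constructing singular embeddings.** For $j,l\ne1$, we have $\partial_jN_1\cdot\delta_l'=0$ if $j\ne l$, while $\partial_jN_1\cdot\delta_j'=-Dc_{j1}$. By Lemma 10, the vectors $N_1,\partial_2N_1,\dots,\partial_mN_1$ are independent somewhere. So the ratios $N_{1i}/N_{1m}$, $i<m$, are algebraically independent over $\mathbb R$.

Suppose that, for $\xi=(\xi_1,\dots,\xi_{m-1},1)$ in a ball, the function $\xi\cdot\delta_1'$ has a simple zero $w(\xi)$ depending analytically on $\xi$. Such balls exist because $\delta_1$ is not straight. The function $w(\xi)$ is nonconstant because $\delta_1'\ne0$. Choose an embedding $\iota$ of the meromorphic functions on the ball into $\Omega$ with $\iota(\xi_i)=N_{1i}/N_{1m}$. Then
$$\tau(f)=\iota\big(f(w(\xi))\big)\tag{6}$$
is singular.

**Lemma 11.** *For each singular $\tau$ there is an index $i$ such that*
$$\widehat D\ \text{ divides }\ \widehat M_{ij}\,\partial_k\widehat D-\widehat M_{ik}\,\partial_j\widehat D\quad\text{for all }j,k.\tag{7}$$
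*For this index, $M_{i1}\not\equiv0$, and for every $l$,*
$$\frac{\tau(M_{i1}M_{l1})}{N_1\cdot\tau(\delta_1'')}=-\sum_{j\ge2}\frac{M_{ij}M_{lj}}{N_1\cdot\delta_j''}.\tag{8}$$

*Proof.* By (5), $\sum_i\widehat g_i\widehat M_{i1}=-\partial_1\widehat D/\widehat D$. So some $\widehat g_i$ equals $h/\widehat D^n$ with $n\ge1$ and $\widehat D\nmid h$. Since $g_i$ is a function of $\Phi_i$, the derivation $L=\widehat M_{ij}\partial_k-\widehat M_{ik}\partial_j$ annihilates $\widehat g_i$. Thus $\widehat D\,Lh=nh\,L\widehat D$, which proves (7).

Taking constant terms gives $\overline M_{ij}=\mu\,\overline{\partial_jD}$ for all $j$. Here $\mu\neq0$, because row $i$ of $M$ is nonzero. In particular $M_{i1}\not\equiv0$.

The matrix $\overline M$ has rank $m-1$, so $\overline N_j=\kappa_jN_1$ for a vector $\kappa$ with $\overline M\kappa=0$. Put $n_j=N_1\cdot\overline{\delta_j''}$, which is nonzero by Lemma 10 and singularity. Then $\overline{\partial_jD}=\kappa_jn_j$, and
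$$\sum_j\overline M_{ij}\overline M_{lj}/n_j=\mu\sum_j\overline M_{lj}\kappa_j=0.$$
This is (8). □

### C.3 Planarity and the boundary

**Lemma 12.** *Every $U_j$ has dimension two.*

*Proof.* Dimension one would make $\{j\}$ tight. Suppose $\dim U_1\ge3$. Choose an interval on which $\delta_1',\delta_1'',\delta_1'''$ are independent and each $M_{i1}$ is either identically zero or nowhere zero.

At a point of this interval, prescribe the value and first two derivatives of $\xi\cdot\delta_1'$ to be $-\epsilon,0,1$. For small $\epsilon>0$ this gives two consecutive simple zeros in the interval. After perturbing and rescaling $\xi$, they persist as analytic functions $w^\pm(\xi)$ on a ball with $\xi_m=1$.

Apply (6) to both zeros with the same $\iota$, and let $i^+,i^-$ be the indices given by Lemma 11. The right side of (8) is symmetric in $i,l$ and does not involve $\tau$. Consequently
$$\frac{M_{i^+1}M_{i^-1}}{\xi\cdot\delta_1''}$$
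has the same value at $w^+(\xi)$ and $w^-(\xi)$. Its numerator has the same strict sign at both points. Its denominator has opposite signs, because the zeros are consecutive and simple. This is a contradiction. □

**Lemma 13.** *Suppose $Y_l$ has a finite endpoint, and let $i\ne l$. There is a sequence in $W$ along which $\Phi_i$ and all $\delta_{jl}$ converge, but some $\delta_{ji}$ is unbounded. In particular, $Y_i=\mathbb R$.*

*Proof.* First, no $\delta_{jl}$ is constant. Otherwise the Laplace transform of $b=y-\delta_j(w_j)$, which is that of $y$ divided by that of $\delta_j$, would factor between coordinate $l$ and the rest. The atomless variable $b_l$ would then be independent of $b_{-l}$, so every graph over $b_{-l}$ would have probability zero. But $b$ parameterizes a hypersurface with normal $N_j$. By Lemma 10, some open piece of it is such a graph.

Say $e=\inf Y_l$ is finite. Let $L_j$ be the set of finite limits of $\delta_{ji}$ along sequences on which $\delta_{jl}$ tends to its infimum. We claim that $L_j$ is countable.

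If $v\mapsto(v_i,v_l)$ has rank one on $U_j$, then $\delta_{ji}$ is an affine function of $\delta_{jl}$, and the claim follows. Otherwise this projection is injective by Lemma 12, so the whole vector $\delta_j$ converges along the sequence. Its limit is either its value at one of the countably many minimizers of the analytic function $\delta_{jl}$, or a limit at an end of $W_j$. Each end contributes at most one limit, because $\delta_j$ is monotone in $m$ independent linear coordinates given by values of $N_j$.

Choose $c\in Y_i\setminus\sum_jL_j$. Since $\Phi(W)$ is dense, there is a sequence with $\Phi_l\to e$ and $\Phi_i\to c$. Each $\delta_{jl}$ tends to its infimum, and the choice of $c$ forces some $\delta_{ji}$ to be unbounded.

If $Y_i$ were bounded on one side, all $\delta_{ji}$ would be bounded on that side. Their sum could then converge only if all were bounded along the sequence. □

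### C.4 The dimension is two

Suppose $m\ge3$. Fix a singular $\tau$ and the index $i$ from Lemma 11. For $j\ne k$, put
$$P_{jk}=D^2c_{jk}c_{kj}=(N_k\cdot\delta_j'')(N_j\cdot\delta_k'')=\partial_jD\,\partial_kD-D\,\partial_j\partial_kD.$$
By Lemma 12, $\delta_j'\wedge\delta_j''$ is a nonzero element $\omega_j\in F_j$ times a constant bivector. Hence $P_{jk}/\omega_j$ is nonzero and does not depend on $w_j$. In particular $\overline P_{1k}\ne0$. It follows that all $\overline{\partial_kD}$ are nonzero, and then by (7) so are all $M_{ik}$.

For distinct $j,k,l$, consider $(P_{jk}M_{il}-P_{jl}M_{ik})/\omega_j$. Its image does not involve $t_j$, and by (7) it is divisible by $\widehat D$. Such a series is zero. Otherwise write it as $\widehat D^nh$ with $n\ge1$ and $\widehat D\nmid h$; differentiating in $t_j$ contradicts the fact that $\partial_j\widehat D$ is a unit.

Thus $c_{jk}c_{kj}=\chi M_{ij}M_{ik}$ for a single $\chi\in\mathcal R[1/D]$. Put $\widetilde H=\operatorname{diag}(a_l'')-\chi e_ie_i^\top$. By (3), $M^\top\widetilde HM$ is diagonal.

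We claim $\widetilde H=0$. If not, multiply its image by a power of $\widehat D$ so that its entries are power series, not all divisible by $\widehat D$. Pass to the fraction field of $\Omega[[t]]/(\widehat D)$. There the column space of $M$ is $N_1^\perp$, and all entries of $N_1$ are nonzero. As in Lemma 11, $M$ has a kernel vector $\kappa$ with $N_j=\kappa_jN_1$. Each $\kappa_j$ is nonzero, because $N_j\cdot\delta_j''=\partial_jD\ne0$.

The diagonal matrix $M^\top\widetilde HM$ annihilates $\kappa$, so it is zero. The bilinear form $\widetilde H$ therefore vanishes on $N_1^\perp$. For distinct $l,l',l''$, evaluate it on
$$e_l/N_{1l}-e_{l'}/N_{1l'}\qquad\text{and}\qquad e_l/N_{1l}-e_{l''}/N_{1l''}.$$
This gives $\widetilde H_{ll}=0$ for every $l$, a contradiction.

So $a_l''=0$ for all $l\ne i$. By integrability, each of these $m-1\ge2$ coordinates has a range with a finite endpoint. This contradicts Lemma 13.

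### C.5 The planar case

Let $m=2$. Write $\delta_1'=f_1\cdot(1,p)$ and $\delta_2'=f_2\cdot(1,q)$. The slopes $p\in F_1$ and $q\in F_2$ are nonconstant.

*Step 1: a common rational function.* Every embedding with $\tau(p)=q$ is singular, and (8) with $l=1$ reads $\tau(f_1/p')=-f_2/q'$. An element outside $\mathbb R(p)$ has more than one image under such embeddings. Hence $f_1/p'=r(p)$ and $f_2/q'=-r(q)$ for a real rational function $r$. Together with (3), this gives
$$dy=r(p)(1,p)\,dp-r(q)(1,q)\,dq,\qquad (a_1''+pq\,a_2'')\,r(p)r(q)=\frac1{(p-q)^2}.\tag{9}$$

Fix one such embedding and omit hats. The slopes, centered at their common constant term, are formal coordinates. Each of
$$u_1=\int_q^pr(x)\,dx,\qquad u_2=\int_q^px\,r(x)\,dx$$
is a unit times $p-q$, and so is $D$. Since $da_i''\wedge du_i=0$, there are Laurent expansions $a_1''=\sum A_nu_1^n$ and $a_2''=\sum B_nu_2^n$ with coefficients in $\Omega$. Expanding in $p-q$ makes (9) an identity in $\Omega(p)((p-q))$.

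For any two such Laurent series, let $n$ be the least exponent with $(A_n,B_n)\ne0$. The coefficient of $(p-q)^n$ in the first series plus $pq$ times the second is
$$r(p)^n(A_n+B_np^{n+2}),\quad\text{which is nonzero if }n\ne-2.\tag{10}$$
By (9), our two series therefore have no terms below exponent $-2$.

*Step 2: $r$ has no zeros.* Let $p_0\in\mathbb C$ be a point that is not a pole of $r$. Let $k-1$ and $l-1$ be the orders of vanishing there of $r(p)$ and $p\,r(p)$. Substitute $p=p_0+\epsilon$ and $q=p_0+\epsilon e^{-2x}$. For some $c\ne0$, coefficientwise in $x$,
$$u_1=\frac ck\,\epsilon^k(1-e^{-2kx})(1+O(\epsilon)),\qquad r(p)r(q)=c^2\epsilon^{2k-2}e^{-2(k-1)x}(1+O(\epsilon)).$$
The analogous formulas with $l$ hold for $u_2$ and $pq\,r(p)r(q)$.

Multiply the second equation in (9) by $4\epsilon^2e^{-2x}$. The terms with $A_n$ and $B_n$ are then $O(\epsilon^{k(n+2)})$ and $O(\epsilon^{l(n+2)})$, and only finitely many contribute to each power of $x$. Setting $\epsilon=0$ gives
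$$A_{-2}\frac{k^2}{\sinh^2kx}+B_{-2}\frac{l^2}{\sinh^2lx}=\frac1{\sinh^2x}.$$
The coefficients of $x^{-2}$, $1$ and $x^2$ show that $A_{-2}k^{2j}+B_{-2}l^{2j}=1$ for $j=0,1,2$.

If $p_0\ne0$, then $l=k$, so $k=1$. If $p_0=0$, then $l=k+1$ and $B_{-2}(l^2-1)(l^2-k^2)=0$. So $B_{-2}=0$, and again $k=1$. Thus $r=1/P$ for a polynomial $P$, and $P(0)\ne0$ implies $B_{-2}=0$.

Interchanging $y_1$ and $y_2$ replaces $P(p)$ by $-p^3P(1/p)$ and interchanges $A$ and $B$. Hence $\deg P\le3$, and $\deg P=3$ implies $A_{-2}=0$. Since $A_{-2}+B_{-2}=1$, we may assume $\deg P\le2$.

*Step 3: $P(0)=0$.* We return to the real curves. Since $\delta_j'$ is finite and nonzero, the slope maps into $\mathbb{RP}^1$ avoid the poles of $(1,p)\,dp/P(p)$ and have no critical points. Their images are disjoint because $D\ne0$. So they are diffeomorphisms onto two disjoint open arcs.

If $Y_2$ has a finite endpoint, Lemma 13 gives an end of each arc at which $\int dp/P$ diverges while $\int p\,dp/P$ converges. This is possible only at $p=0$. Therefore
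$$Y_2\ne\mathbb R\quad\Longrightarrow\quad P(0)=0\text{ and both arcs end at }0.\tag{11}$$

Suppose $P(0)\ne0$, so that $B_{-2}=0$. Since $\deg P\le2$, the function $K=P(p)P(q)/(p-q)^2$ is annihilated by $P(p)\partial_p+P(q)\partial_q$. It is therefore a Laurent series in $u_1$. Equation (9) becomes $(a_1''-K)+pq\,a_2''=0$. By (10) and $B_{-2}=0$, both summands vanish. Injectivity of the Taylor homomorphism gives $a_2''\equiv0$ as a real function. So $Y_2\ne\mathbb R$, contradicting (11).

We conclude that $P(p)=p(c_1+c_2p)$. Interchanging $y_1$ and $y_2$ interchanges $c_1$ and $c_2$, up to sign.

*Step 4: the map.* If one coefficient vanishes, take it to be $c_2$ and put $\zeta=p$, $\eta=q$. Otherwise put $\zeta=c_2p/(c_1+c_2p)$, and define $\eta$ from $q$ in the same way. Integrating (9) gives, after affine changes of $y_1$ and $y_2$,
$$y_1=\log|\zeta/\eta|,\qquad y_2=\zeta-\eta\quad\text{or}\quad y_2=\log\left|\frac{1-\eta}{1-\zeta}\right|,$$
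respectively.

In the first case $y_2$ never vanishes, so $Y_2\ne\mathbb R$. In the second case, consider $\zeta/\eta$, $(1-\eta)/(1-\zeta)$ and their product. Each has constant sign, none equals $1$, and at least one is positive. So one of $y_1$, $y_2$, $y_1+y_2$ has constant sign, and $Y\ne\mathbb R^2$. By symmetry we may again assume $Y_2\ne\mathbb R$.

By (11), after possibly interchanging $w_1,w_2$ and negating $y$, the variables $\zeta>0>\eta$ range over intervals ending at $0$. Put $(G_1,G_2)=(\zeta,-\eta)$ in the first case, and $(G_1,G_2)=(-\log(1-\zeta),\log(1-\eta))$ in the second. This is the map (1) on a box $(0,b_1)\times(0,b_2)$, and $Y=\mathbb R\times(0,b_1+b_2)$.

By density of the image, we can let $y_1\to+\infty$ while $y_2$ tends to any point of $Y_2$. This forces $G_2\to0$. Hence $b_1+b_2\le b_1$, so $b_1=\infty$. Letting $y_1\to-\infty$ gives $b_2=\infty$.

*Step 5: the densities.* For the map (1), all $M_{ij}$ are nonzero, and (3) is one linear equation for $(a_1''(y_1),a_2''(y_2))$. By the realizability argument of Appendix D, the corresponding pair in Table 2 solves it for every $\sigma>0$.

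The difference of two such solutions is a solution $(h_1,h_2)$ of the homogeneous equation with nowhere vanishing entries. Any other homogeneous solution $(k_1,k_2)$ satisfies $(k_1/h_1)(y_1)=(k_2/h_2)(y_2)$, so both ratios are constant. Thus $a_1$ and $a_2$ have the stated forms with a common real $\sigma$. Integrability gives $\sigma>0$. The splitting is an exchange. □

## D PROOF OF THEOREM 2

**Realizability.** Fix an environment. Rotations preserve independence of unit-variance Gaussians. Independent gamma variables of equal rate have independent sum and ratio, which handles mergers.

For an exchange, put $B=e^{y_i}/(1+e^{y_i})\sim\mathrm{Beta}(\alpha,\sigma-\alpha)$. In the gamma case, $G_1=By_l$ and $G_2=(1-B)y_l$ are independent gamma variables. In the log-beta case,
$$(d_1,d_2,d_3)=\big(B(1-e^{-y_l}),\ (1-B)(1-e^{-y_l}),\ e^{-y_l}\big)$$
is Dirichlet$(\alpha,\sigma-\alpha,\gamma)$. So $e^{-G_2}=1-d_2$ and $e^{-G_1}=d_3/(1-d_2)$ are independent beta variables.

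Each move is a smooth diffeomorphism between boxes and does not depend on $s$. Composing the decoder with its inverse gives an equivalent factorial instance.

**Completeness.** By Appendix A it suffices to classify splittings. We induct on $m$, the case $m=1$ being immediate. An irreducible splitting is an exchange by Appendix C.

For a reducible splitting, apply Lemma 8. If some part with $|C|\ge2$ is log-gamma, Lemma 9 gives a merger followed by a splitting in dimension $m-1$.

Otherwise, rotate the Gaussian parts so that $U$ is a coordinate subspace $\mathbb R^B$. Then $y_{B^c}$ depends only on $w_{\Sigma^c}$, and determines it by (F1). By (F2), $y_B$ depends only on $w_\Sigma$. The splitting is thus a product of two splittings of lower dimension, and the induction hypothesis applies to each. □

## E PROOFS FOR SECTIONS 4 AND 5

**Proof of Theorem 3.** *The stated functions are identified.* Let $J\in\widehat C$, and consider a range class outside $E$. By Theorem 2, its coordinates are either untouched or rotated within an isotropic block. Such a rotation preserves marginal means, variances and ranges.

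Each resulting variable is a monotone scalar statistic for one coordinate $w_j$. By (A3) its natural parameter is nonconstant, so the statistic is unique up to an affine map. The normalization makes it $\pm w_j$, and therefore $j$ lies in the same range class. These variables fill that class. Hence $w_{E^c}=(gy)_{E^c}$ for some $g\in\Gamma$, and $\varphi(w)=\varphi(y)$.

*Nothing else is identified.* Let $\varphi\in V(\widehat C)$. Each element of $G_Y$ maps $\widehat C$ onto itself, so $\varphi$ is $G_Y$-invariant.

Suppose $\{i,l\}$ is a non-Gaussian exceptional pair, and perform its move. The difference in a merger, and both outputs of an exchange, have curves $\delta_j$ that are not straight. By (A3), their log-likelihood ratios span two dimensions modulo constants, so they have no scalar statistic. We may therefore map them onto $Y_i$, or onto $Y_i$ and $Y_l$, by arbitrary smooth diffeomorphisms. The other output of a merger has finite marginal variance and range $\mathbb R$, and we standardize it.

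It follows that $\varphi$ is invariant under all smooth diffeomorphisms of each unrestricted coordinate. These include a conjugate of the translation group, so $\varphi$ does not depend on that coordinate. By $G_Y$-invariance, it does not depend on the range classes of $i$ and $l$.

Now suppose there are at least two Gaussian coordinates. Let $H$ be the closed group of invertible linear maps of $y_R$ that preserve $\varphi$. It contains the signed permutations. Take two Gaussian coordinates with conditional standard deviations $d_i,d_l$. Rotating them and restoring unit marginal variances gives a smooth path in $H$ through the identity. Its derivative has off-diagonal entries $-d_i/d_l$ and $d_l/d_i$.

Subtracting the conjugate of this derivative by a sign change removes its diagonal. Subtracting from the result its conjugate by the swap leaves a nonzero infinitesimal rotation. With the signed permutations, these rotations generate the orthogonal group. So $\varphi=h(\|y_R\|,y_{R^c})$.

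Suppose every restandardized rotation is orthogonal. Each keeps the conditional covariance diagonal, which forces all $d_i$ to agree. Each also keeps unit marginal variances, which then forces zero correlations. So the block is isotropic.

A block that is not isotropic therefore has a non-orthogonal restandardized rotation $A$. It preserves the trace of the marginal covariance, so it is not a multiple of an orthogonal matrix. Thus $\|Av\|$ covers a nontrivial interval as $v$ ranges over the unit sphere. By Fubini, the closed group of dilations preserving $h$ contains a dense subset of this interval. It therefore contains every dilation, and $\varphi$ does not depend on $y_R$.

This proves the formula. Any exceptional pair makes the resulting space strictly smaller than the $G_Y$-invariants. Finally, $V(\widehat C)\subseteq V^B(\widehat C)$, and every element of $V^B(\widehat C)$ is $G_Y$-invariant, which gives the last assertion. □

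**Proof of Proposition 4.** In $C^{\rm sc}$, the likelihood-ratio identity of Appendix A makes $y$ an affine function of $w$. This map is invertible because $y$ has a density. Standardize both vectors under the tilted law, so that its matrix becomes orthogonal.

The Darmois–Skitovich theorem states that if two linear forms in independent variables are independent, every variable occurring in both is Gaussian (Kagan et al., 1973, Chapter 3). So each non-Gaussian $y_i$ occurs in exactly one $w_j$. By orthogonality, no other variable occurs in that $w_j$.

Only rotations, permutations and coordinatewise affine maps remain, and all rotations are realized after restandardizing. The proof of Theorem 3, with the non-Gaussian moves omitted, now applies and uses no smoothness. □

**Proof of Corollary 5.** Every sequence of moves acts within connected components, so each union of components is recovered. Conversely, suppose an edge joins $i\in B$ to $l\notin B$. Perform its move, using the angle $\pi/4$ for a rotation. Both outputs depend on $y_l$, so neither is a function of $y_B$. The untouched coordinates do not determine $y_i$. Hence $B$ is not recovered. □

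**Proof of Theorem 6.** As in Appendix A, tilt to an interior natural parameter and obtain $T(z)=\sum_j\delta_j(w_j)$ almost surely, with $C^1$ curves. Write $\delta_j^i$ for the block of $\delta_j$ belonging to $T_i$, and fix $i$ with $k_i\ge2$.

Suppose derivatives of $\delta_j^i$ and $\delta_k^i$ were linearly independent at some arguments, with $j\ne k$. Then a planar projection of $T_i(z_i)$ would have a nonzero absolutely continuous part. This is impossible on a $C^1$ curve. So, if two of the blocks were nonconstant, all their derivatives would be parallel, and the image of $T_i$ would lie in a line. Hence exactly one block $\delta_j^i$ is nonconstant.

For this $j$, the Laplace transform of $\delta_j$ is that of $T(z)$ divided by those of the other curves. It factors between block $i$ and the remaining components, so these are independent.

Two nonconstant $C^1$ functions of $w_j$ cannot be independent. Their joint law would have a nonzero absolutely continuous part while being carried by a $C^1$ curve. So the remaining components of $\delta_j$ are constant.

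Each vector statistic is thus a function of its own coordinate $w_j$, and the scalar statistics are functions of the remaining coordinates. Together they determine $w$ almost surely, because $T$ and the decoders are injective. The groups of coordinates are independent, so each group is determined by its own statistics. This proves the first claim. Lemma 7 and Appendix D, applied to the scalar group, prove the second. □
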